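\documentclass[12pt]{amsart}
\usepackage{amssymb,array}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\CB}{\mathcal{B}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\spec}{Spec}
\DeclareMathOperator{\dom}{Dom}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ess}{\mathrm{ess}}
\newcommand{\ud}{\,\mathrm{d}}

\title[Optimal rates for second-order approximation]{Optimal rates for
the second-order approximation of Schr\"odinger eigenvalues by Hermite
functions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We find how far Boulton's error estimates for the second-order
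projection method can be improved. Let $M=-\partial_x^2+V$ on the line
be truncated to the Hermite functions of degree at most $n$. Let $V$
range over a small $C^q$ ball around a smooth bounded potential, where
$q\geq1$ is an integer, and let $\lambda$ be an isolated eigenvalue.
The real part of the second-order approximation to $\lambda$ has
worst-case error of order $n^{-q-1}$, and no procedure based on the
truncations of $M$ and $M^2$ achieves a better order. If $\lambda$ lies
in a gap of the essential spectrum, the nearest Galerkin eigenvalue is
less accurate: its worst-case error is of order $n^{-q/2-1}$ for
infinitely many $n$. We also show that the power $1/2$ in Boulton's
general estimate is optimal for each simple isolated eigenvalue of each
unbounded self-adjoint operator.
\end{abstract}

\maketitle

\section{Introduction}

Let $\lambda$ be a simple isolated eigenvalue of a self-adjoint
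operator $M$, and let $\psi$ be a corresponding unit eigenvector. Take
finite dimensional subspaces $\CL_n\subset\dom M$ with orthogonal
projections $\Pi_n$. Denote by $M_n$ and $[M^2]_n$ the operators on
$\CL_n$ that represent the forms $\langle Mu,v\rangle$ and $\langle
Mu,Mv\rangle$. The linear (Galerkin) method looks for $\lambda$ among
the eigenvalues of $M_n$. In a gap of the essential spectrum some of
these may be spurious. The second-order method uses instead the set
$\spec P_n$ of zeros of $\det P_n(z)$, where
\[
  P_n(z):=z^2-2zM_n+[M^2]_n .
\]
It originates with Davies \cite{dav}, and it does not pollute:
$\dist(\Re z,\spec M)\leq|\Im z|$ for every $z\in\spec P_n$, see
\cite{sha} and \cite{lesh}.

Convergence was proved by Boulton in \cite{bou06} and \cite{bou}. Put
\[
 \delta(n):=\max\big\{\|\Pi_n\psi-\psi\|,\
 \|M_n\Pi_n\psi-\lambda\psi\|,\
 \|[M^2]_n\Pi_n\psi-\lambda^2\psi\|\big\}.
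\]
According to \cite[Theorem~1]{bou}, if $\CL_n\subset\dom M^2$ and
$\delta(n)\to0$, then there are $z_n\in\spec P_n$ such that
\begin{equation}\label{half}
   |z_n-\lambda|=O(\delta(n)^{1/2}).
\end{equation}
That paper asks whether the power $1/2$ is sharp, and conjectures from
numerical evidence that it can be replaced by $1$. Its unbounded model
is $M=-\partial_x^2+V$ with $\CL_n$ spanned by Hermite functions. For
potentials with $q\geq3$ bounded continuous derivatives,
\cite[Theorem~5]{bou} gives $|z_n-\lambda|=o(n^{-(q-2)/4})$.
Computations for this model are reported in \cite{bole}.

Further estimates appear in \cite{bost}, \cite{boho} and \cite{str}.
The strongest are those of Strauss \cite{str}, who bounds
$|z_n-\lambda|$ by a multiple of the distance from $\psi$ to $\CL_n$,
and $|\Re z_n-\lambda|$ by a multiple of its square. This confirms the
conjecture for bounded $M$. For unbounded $M$ the distance has to be
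taken in the graph norm. In the Schr\"odinger model the resulting
orders are $n^{-q/2}$ and $n^{-q}$, whereas the linear method computes
a ground state with error $O(n^{-q-1})$. Slow convergence in comparison
with the linear method is regarded as a serious drawback of quadratic
methods, see \cite[Section~1]{str2}. Alternatives that avoid the
operator domain are developed there and in \cite{hist}.

The purpose of this paper is to determine the exact orders in the
Schr\"odinger model. The outcome is that the drawback is absent there:
\emph{over a small $C^q$ ball of potentials, the error of $\Re z_n$ is
$O(n^{-q-1})$, no function of the pair $(M_n,[M^2]_n)$ has a better
worst-case order, and in a gap of the essential spectrum the linear
method falls short of this order.} In the last assertion the linear
method is allowed to choose the eigenvalue of $M_n$ nearest to
$\lambda$. So the loss cannot be repaired by discarding spurious
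eigenvalues. The worst-case orders are as follows.

\medskip
\begin{center}
\begin{tabular}{|l|c|l|}
\hline
approximation to $\lambda$ & error & lower bound holds for\\
\hline
$z_n$ & $n^{-q/2}$ & all large $n$\\
nearest point of $\spec M_n$, in a gap & $n^{-q/2-1}$ &
infinitely many $n$\\
$\Re z_n$ & $n^{-q-1}$ & all large $n$\\
best function of $(M_n,[M^2]_n)$ & $n^{-q-1}$ & all large $n$\\
\hline
\end{tabular}
\end{center}
\medskip

We also answer the question about \eqref{half}. The conjecture fails,
with a suitable orthonormal basis, for every unbounded $M$ and every
simple isolated eigenvalue. It also fails with the Hermite basis for
suitable $C^2$ potentials. In both cases no power larger than $1/2$ is
valid.

\medskip

Section~2 states the results on the Schr\"odinger model. In Section~3
we identify the size of $|z_n-\lambda|$ for a general operator and
construct the basis just mentioned. Section~4 collects estimates on
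Hermite functions and on rapidly oscillating potentials. These are used
in Section~5 to prove Theorems~\ref{upper}, \ref{info} and \ref{modulus}.
Section~6 is devoted to the lower bound for the linear method.

\section{Optimal rates: the main results}

Let $C^q_b$ be the space of real functions on $\R$ whose derivatives of
orders $0,\ldots,q$ are continuous and bounded, with norm
$\|V\|_{C^q}=\max_{j\leq q}\|V^{(j)}\|_\infty$. Let
$C_b^\infty=\bigcap_qC^q_b$. Except in Section~3,
\[
  M=M(V):=-\partial_x^2+V,\qquad \dom M=W^{2,2}(\R),\qquad
  \CL_n=\mathrm{span}\{\phi_0,\ldots,\phi_n\},
\]
where $\phi_j$ are the normalized Hermite functions.

Fix an integer $q\geq1$, a potential $V_0\in C_b^\infty$ and an
isolated eigenvalue $\lambda_0$ of $M(V_0)$. In one dimension
$\lambda_0$ is simple. Let $2\mu$ be its distance to the rest of the
spectrum. Fix any $0<r\leq\mu/4$ and put
\[
   \CB:=\{V\in C^q_b:\|V-V_0\|_{C^q}\leq r\}.
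\]
For $V\in\CB$, the operator $M$ has exactly one eigenvalue
$\lambda=\lambda(V)$ in $[\lambda_0-r,\lambda_0+r]$. The rest of its
spectrum is at distance at least $\mu$ from $\lambda$. We take the unit
eigenfunction $\psi=\psi(V)$ real, with
$\langle\psi(V),\psi(V_0)\rangle\geq1/2$. The positive constants $c$
and $C$ may depend on $q,V_0,\lambda_0$ and $r$, but not on $n$ or on
$V\in\CB$.

\begin{theorem}\label{upper}
There is $n_0$ such that the following holds for all $n\geq n_0$ and
$V\in\CB$. The polynomial $\det P_n$ has exactly two zeros in
$\{|z-\lambda|\leq\mu/4\}$, counting multiplicity. They are $z_n$ and
$\overline{z_n}$, where $\Im z_n\geq0$. Moreover,
\begin{itemize}
\item[a)] $|z_n-\lambda|\leq C\min\{n^{-q/2},\delta(n)^{q/(q+2)}\}$,
\item[b)] $|\Re z_n-\lambda|\leq Cn^{-q-1}$,
\item[c)] $\dist(\lambda,\spec M_n)\leq Cn^{-q/2-1}$.
\end{itemize}
\end{theorem}

The order $n^{-q/2}$ in a) is the one supplied by \cite{str}. Part b)
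gains a factor $n^{-1}$ over its square. The next three theorems show
that none of these exponents can be improved. The first concerns every
possible use of the two matrices.

\begin{theorem}\label{info}
For all large $n$ there are $V_+,V_-\in\CB\cap C_b^\infty$ which have
the same $M_n$ and the same $[M^2]_n$, and which satisfy
\[
    \lambda(V_-)-\lambda(V_+)\geq 2c\,n^{-q-1}.
\]
Consequently, every complex-valued function $\Phi$ of two matrices obeys
\[
   \sup_{V\in\CB}\big|\Phi(M_n,[M^2]_n)-\lambda(V)\big|\geq c\,n^{-q-1}.
\]
\end{theorem}

The matrices agree exactly, so $\Phi$ need not be continuous. It may
also depend on $n$, $q$, $V_0$, $\lambda_0$ and $r$. If $V_0$ is the
sum of a $2\pi$-periodic function and a Schwartz function, then so are
the potentials $V_\pm$ that we construct.

\begin{theorem}\label{modulus}
\
\begin{itemize}
\item[a)] $\sup_{V\in\CB}\Im z_n\geq c\,n^{-q/2}$ for all large $n$.
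\item[b)] If $q\geq2$, there is $V\in\CB$, equal to $V_0$ outside
$[-1,1]$, for which $|z_n-\lambda|=O(\delta(n)^\alpha)$ is false for
every $\alpha>q/(q+2)$.
\end{itemize}
\end{theorem}

Potentials in $C^2_b$ satisfy the standing assumptions of
\cite[Section~3.4]{bou}. Thus the case $q=2$ shows that the power in
\eqref{half} is optimal within the model considered there.

\begin{theorem}\label{galerkin}
Assume that $\lambda_0>\inf\spec_\ess M(V_0)$. For infinitely many $n$
there is $V\in\CB$, with $V-V_0\in C_c^\infty(-1,1)$, such that
\[
    \dist(\lambda,\spec M_n)\geq c\,n^{-q/2-1}.
\]
There is also a single $V\in\CB$, equal to $V_0$ outside $[-1,1]$, for
which $\dist(\lambda,\spec M_n)=O(n^{-s})$ is false for every
$s>q/2+1$.
\end{theorem}

Since $q/2+1<q+1$, the real part of $z_n$ has a strictly better order
than any choice of Galerkin eigenvalues. For large $q$ its exponent is
almost twice as large.

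\section{The power $1/2$ for unbounded operators}

In this section $M$ is any self-adjoint operator on a separable Hilbert
space, and $\lambda$ is a simple eigenvalue at distance at least
$\mu>0$ from the rest of the spectrum. We write $T:=M-\lambda$ and
\begin{gather*}
   p_z(u,v):=\langle(M-z)u,(M-\overline z)v\rangle,\\
   \rho_n:=\inf\{\|Tv\|:v\in\CL_n,\ \langle v,\psi\rangle=1\}.
\end{gather*}
On $\CL_n$, the form $p_z$ is that of $P_n(z)$. The next lemma is a
two-sided version, with explicit constants, of the estimate of Strauss
\cite{str}.

\begin{lemma}\label{rho}
If $\rho_n<\mu/5$, then $\det P_n$ has exactly two zeros in
$\{|z-\lambda|\leq\mu/4\}$. They are $z_n$ and $\overline{z_n}$, where
\[
    \rho_n/2\leq\Im z_n\leq|z_n-\lambda|\leq2\rho_n .
\]
\end{lemma}

\begin{proof}
Let $\zeta=z-\lambda$ with $|\zeta|\leq\mu/4$. Separate the
contribution of the eigenvalue by writing
\[
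   p_z(u,v)=b_z(u,v)+\zeta^2\langle u,\psi\rangle\langle\psi,v\rangle .
\]
For $|t|\geq\mu$ we have $|(t-\zeta)^2-t^2|\leq\frac9{16}t^2$. Hence
the spectral theorem gives
\begin{equation}\label{sector}
   |b_z(u,v)-\langle Tu,Tv\rangle|\leq\tfrac9{16}\|Tu\|\,\|Tv\|.
\end{equation}
If $\rho_n=0$, then $\psi\in\CL_n$ and $P_n(z)$ is the direct sum of
$\zeta^2$ and an invertible matrix. The claim follows in this case.

Let $\rho_n>0$. Then $(u,v):=\langle Tu,Tv\rangle$ is an inner product
on $\CL_n$, whose norm we denote by $|\cdot|_T$. Write
$b_z(u,v)=(B(z)u,v)$ and $\langle v,\psi\rangle=(v,g)/\rho_n$, so that
$|B(z)-I|_T\leq9/16$ and $|g|_T=1$. Put $h(z)=(B(z)^{-1}g,g)$. Up to a
non-zero constant factor, $\det P_n(z)$ equals
\[
    \det B(z)\,\big(1+\zeta^2h(z)/\rho_n^2\big).
\]
The vector $x=B(z)^{-1}g$ satisfies $|g-x|_T\leq\frac9{16}|x|_T$.
Decomposing $x$ along $g$ and its orthogonal complement, we obtain
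$|1-h|\leq\frac9{16}|h|$. Thus $h\neq0$ and $|1/h-1|\leq9/16$.

By Rouch\'e's theorem, $\zeta^2+\rho_n^2/h$ has exactly two zeros in
the disc. They are not real, because a real zero would force
$\psi\in\CL_n$. So they form a conjugate pair. The upper one satisfies
$\zeta=i\rho_n\sqrt{1/h}$, and the bounds follow from
$\Re(1/h)\geq7/16$ and $|1/h|\leq25/16$.
\end{proof}

If $M$ is bounded and $\delta(n)\to0$, then $\rho_n=O(\delta(n))$. We
now show that boundedness is necessary for any improvement of the power
in \eqref{half} that holds for all bases.

\begin{proposition}\label{abstract}
If $M$ is unbounded, there is an orthonormal basis contained in $\dom
M^2$ such that, for the spans $\CL_n$ of its first $n$ elements,
$\delta(n)\to0$ and
\[
    \lim_{n\to\infty}\frac{\log|z_n-\lambda|}{\log\delta(n)}=\frac12 .
\]
\end{proposition}

\begin{proof}
Choose $t_j\in\spec T$ with $|t_1|\geq2$ and
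$|t_{j+1}|\geq|t_j|^{j+2}$. In the spectral subspace of $T$ for
$[t_j-1,t_j+1]$, choose a unit vector $e_j$ such that
$\|(T^l-t_j^l)e_j\|\leq1$ for $l=1,2$. Extend $\psi,e_1,e_2,\ldots$ to
an orthonormal basis by vectors $f_1,f_2,\ldots$ (possibly finitely
many or none), each lying in the spectral subspace of a bounded set.
Put $v_j=\psi+t_j^{-2}e_j$ and orthonormalize
$v_1,f_1,v_2,f_2,\ldots$. The result is a basis, since $v_j\to\psi$.

The space $\CL_n$ is spanned by $v_1,\ldots,v_m$ and some of the $f_j$,
where $m\to\infty$ with $n$. If $v\in\CL_n$ and $\langle
v,\psi\rangle=1$, the coefficients $c_j$ of the $v_j$ in $v$ add up to
$1$. Hence
\[
  \|Tv\|^2\geq\sum_{j\leq m}\frac{t_j^2}{4}|\langle v,e_j\rangle|^2
  =\sum_{j\leq m}\frac{|c_j|^2}{4t_j^2}
  \geq\Big(4\sum_{j\leq m}t_j^2\Big)^{-1}.
\]
Together with the choice $v=v_m$, this shows that
$\rho_n\asymp|t_m|^{-1}$.

The vector $y=\psi-\sum_{j\leq m}t_j^2e_j$ spans the orthogonal
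complement of $v_1,\ldots,v_m$ in
$\mathrm{span}\{\psi,e_1,\ldots,e_m\}$. With $\tau=\|y\|^{-2}\asymp
t_m^{-4}$, it follows that
\[
   \Pi_n\psi=\psi-\tau y,\qquad
   \|\Pi_ne_m\|^2=1-\tau t_m^4\leq Ct_{m-1}^4t_m^{-4}.
\]
Therefore $\|\Pi_n\psi-\psi\|\asymp t_m^{-2}$ and, for $l=1,2$,
\[
  \|\Pi_nT^l\Pi_n\psi\|\leq\tau\sum_{j\leq m}t_j^2
  \big(t_j^2\|\Pi_ne_j\|+1\big)\leq Ct_{m-1}^2t_m^{-2}.
\]
Thus $\delta(n)=|t_m|^{-2+o(1)}$, and Lemma~\ref{rho} finishes the
proof.
\end{proof}

\section{Hermite functions and oscillating potentials}

We return to the setting of Section~2. Put $\Lambda:=1-\partial_x^2$,
$\|f\|_s:=\|\Lambda^{s/2}f\|$ and $H:=-\partial_x^2+x^2$. From now on
$n$ is large. The symbol $O(n^{-\infty})$ means $O(n^{-J})$ for every
$J$.

\subsection{Decay of eigenfunctions}\label{decay}
Let $V\in\CB$ and let $E$ be the orthogonal projection onto $\psi$. For
real $\theta$ with $|\theta-\lambda|\leq\mu/2$, let $G_\theta$ be the
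reduced resolvent, equal to $(M-\theta)^{-1}$ on $\psi^\perp$ and to
zero on $\psi$. It is uniformly bounded from $L^2$ to $W^{2,2}$, so by
duality
\begin{equation}\label{reduced}
    \|G_\theta f\|\leq C\|f\|_{-2}.
\end{equation}

We recall the argument of Combes and Thomas \cite{coth}. We have
$e^{\gamma x}Me^{-\gamma x}=M+2\gamma\partial_x-\gamma^2$. Hence, for a
small fixed $\gamma>0$, the resolvents $(M-\zeta)^{-1}$ with
$|\zeta-\lambda|=3\mu/4$ are uniformly bounded in the norm
$\|e^{\gamma|x|}f\|$. So are $E$ and $G_\theta$, which are Cauchy
integrals over this circle. Apply $E$ to a fixed compactly supported
function close to $\psi(V_0)$, and then use $\psi''=(V-\lambda)\psi$.
This gives
\begin{equation}\label{weight}
    \|e^{\gamma|x|}\psi^{(j)}\|\leq C,\qquad 0\leq j\leq q+2 .
\end{equation}
In the same way, if $f$ is supported in $[-1,1]$, then
\begin{equation}\label{weightG}
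   \|e^{\gamma|x|}(G_\theta f)^{(j)}\|\leq C\|f\|,\qquad j=0,1,2 .
\end{equation}
If $V$ also stays in a bounded subset of $C_b^\infty$, then $\psi$
stays in a bounded subset of the Schwartz space.

\subsection{Hermite functions}
We have $H\phi_j=(2j+1)\phi_j$ and
\[
  \sqrt2\,x\phi_j=\sqrt{j}\,\phi_{j-1}+\sqrt{j+1}\,\phi_{j+1},\qquad
  \sqrt2\,\phi_j'=\sqrt{j}\,\phi_{j-1}-\sqrt{j+1}\,\phi_{j+1}.
\]
It follows that $\|f\|_s\leq C_s\|H^{s/2}f\|$ for integers $s\geq0$,
and that
\begin{equation}\label{bern}
    \|w'\|^2+\|xw\|^2\leq(2n+1)\|w\|^2,\qquad w\in\CL_n .
\end{equation}
The Fourier transform multiplies $\phi_j$ by $(-i)^j$. We use two
classical facts from \cite[Section~8.22]{sze}. First,
$|\phi_j(x)|\leq Cj^{-1/4}$ for $|x|\leq\sqrt j$. Second,
\begin{equation}\label{szego}
  \phi_j(x)=\pi^{-1/2}(2/j)^{1/4}
  \big[\cos(\sqrt{2j}\,x-j\pi/2)+O(j^{-1/2})\big]
\end{equation}
uniformly for $|x|\leq1$.

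\begin{lemma}\label{hermite}
\
\begin{itemize}
\item[a)] $\|\phi_n\|_{-1}=\|(1+x^2)^{-1/2}\phi_n\|\leq Cn^{-1/4}$.
\item[b)] $\|b\|\leq Cn^{1/4}\|b\|_{-1}$ for
$b\in\CL_{n+2}\ominus\CL_n$, and $\|b\|\leq Cn^{3/4}\|b\|_{-2}$ for
$b\in\CL_{n+4}\ominus\CL_n$.
\item[c)] If $\|e^{\gamma|x|}f^{(j)}\|\leq1$ for $0\leq j\leq p$, then
for $s=0,\ldots,p$,
\[
   |\langle f,\phi_n\rangle|\leq C_pn^{-p/2-1/4},\qquad
   \|(I-\Pi_n)f\|_s\leq C_pn^{(s-p)/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For a), take Fourier transforms and split the integral at
$|x|=\sqrt n$.

The spaces in b) are invariant under the Fourier transform. So it is
enough to prove both inequalities with $\|b\|_{L^2(-1,1)}$ in place of
the Sobolev norm. The space $\CL_{n+4}\ominus\CL_n$ is spanned by
\[
    \phi_{n+2},\quad\phi_{n+3},\quad x\phi_{n+2},\quad x\phi_{n+3}.
\]
By \eqref{szego} and the Riemann--Lebesgue lemma, $n^{1/2}$ times the
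Gram matrix of these functions in $L^2(-1,1)$ converges to a positive
definite diagonal matrix. If $b$ has coefficient vector $\alpha$ in
this basis, then $\|b\|_{L^2(-1,1)}\geq cn^{-1/4}|\alpha|$, while
$\|b\|\leq Cn^{1/2}|\alpha|$. This is the second inequality. When only
the first two functions occur, $\|b\|=|\alpha|$. After a shift of the
index this is the first inequality.

For c), let $g=2^{-p/2}(x+\partial_x)^pf$. Then
$\|(1+x^2)^{1/2}g\|\leq C_p$ and
\[
  \langle g,\phi_{j-p}\rangle=\sqrt{j(j-1)\cdots(j-p+1)}\,
  \langle f,\phi_j\rangle .
\]
The first bound follows from a), and the second from Bessel's
inequality for $g$.
\end{proof}

\subsection{Rapid oscillations}
Let $\CF_n$ be the space of functions $p(x)e^{-x^2}$, where $p$ is a
polynomial of degree at most $2n+2$. It contains $u\overline v$ and
$u''\overline v$ whenever $u,v\in\CL_n$.

\begin{lemma}\label{osc}
Let the real and imaginary parts of $h$ range over a bounded subset of
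$C^\infty_b$. For real $\omega$ with $|\omega|\geq32\sqrt n$, and
$g_1,g_2\in\CF_n\cup\CL_{n+2}$,
\[
  \Big|\int he^{i\omega x}g_1g_2\ud x\Big|\leq
  C_J|\omega|^{-J}\|g_1\|\,\|g_2\|,\qquad 2\leq J\leq n .
\]
\end{lemma}

\begin{proof}
The elements of $\CF_n$ have the form $f(\sqrt2x)$ with
$f\in\CL_{2n+2}$. Iterating \eqref{bern}, we get
$\|g_j^{(n)}\|\leq(4\sqrt n)^n\|g_j\|$ for either space. So the part
of $g_j$ with frequencies outside $[-|\omega|/4,|\omega|/4]$ has norm
at most
\[
  (16\sqrt n/|\omega|)^n\|g_j\|\leq
  2^{J-n}(16\sqrt n/|\omega|)^J\|g_j\|\leq C_J|\omega|^{-J}\|g_j\| .
\]
A smooth frequency cut-off to the same interval changes $h$ by at most
$C_J|\omega|^{-J}$ in the uniform norm. The product of the three
low-frequency parts is integrable, and its Fourier transform vanishes
at $\pm\omega$.
\end{proof}

The next lemma is the usual averaging calculation for a rapidly
oscillating potential; compare \cite{dvw}. Here and below
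\[
     a:=\varepsilon k^{-q},
\]
where $k$ is a large frequency and $\varepsilon>0$ is a small fixed
number. Constants may depend on $\varepsilon$. For fixed $h_1,h_2\in
C_b^\infty$ and any phase $\vartheta$, put
\[
  U=U_1+U_2,\qquad U_1=ah_1\cos(kx+\vartheta),\qquad U_2=ah_2\cos2kx .
\]
By taking $\varepsilon$ small we make $\|U\|_{C^q}$ as small as we
wish, uniformly in $k\geq1$.

\begin{lemma}\label{average}
Let $V$ range over a subset of $\CB$ which is bounded in $C_b^\infty$,
and suppose that $V+U\in\CB$. Let $\lambda$, $\psi$ and $G_\theta$
refer to $V$. Then, as $k\to\infty$, with remainders measured in
$L^2$ in a) and b),
\begin{itemize}
\item[a)] $G_\theta(U\psi)=k^{-2}(U_1+U_2/4)\psi+O(ak^{-3})$,
\item[b)] $\psi(V+U)=\psi+O(ak^{-2})$,
\item[c)] $\displaystyle\lambda(V+U)=\lambda-\frac{a^2}{2k^2}
\int(h_1^2+h_2^2/4)\psi^2\ud x+O(a^2k^{-3})$.
\end{itemize}
\end{lemma}

\begin{proof}
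Let $w=k^{-2}(U_1+U_2/4)\psi$. The function $(M-\theta)w-U\psi$ is a
sum of terms $ak^{-1}e^{ijkx}f_j$, where $j=\pm1,\pm2$ and the $f_j$
are bounded in the Schwartz space. Its norm $\|\cdot\|_{-2}$ is
therefore $O(ak^{-3})$. Since $Ew=O(k^{-\infty})$, a) follows from
\eqref{reduced}.

Put $\theta=\lambda(V+U)=\lambda+O(a)$, and write a corresponding
eigenfunction as $\psi+e$ with $e\perp\psi$. Then
\[
   e=-G_\theta U(\psi+e),\qquad
   \theta-\lambda=\langle U(\psi+e),\psi\rangle .
\]
By a) and $a=O(k^{-1})$, the first identity gives $e=-w+O(ak^{-3})$.
This proves b). Substitute into the second identity. The oscillating
terms of $U\psi^2$ and $Uw\psi$ integrate to $O(k^{-\infty})$, and
what remains is c).
\end{proof}

\section{Proof of Theorems~\ref{upper}, \ref{info} and \ref{modulus}}

\subsection{Proof of Theorem~\ref{upper}}
By \eqref{weight} and Lemma~\ref{hermite}~c),
\begin{equation}\label{coeff}
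\begin{gathered}
   \|(I-\Pi_n)\psi\|_s\leq Cn^{(s-q-2)/2},\qquad s=0,\ldots,q+2,\\
   m_n:=\max_{n<j\leq n+4}|\langle\psi,\phi_j\rangle|
   \leq Cn^{-q/2-5/4}.
\end{gathered}
\end{equation}
Testing with a multiple of $\Pi_n\psi$ gives $\rho_n\leq
C\|(I-\Pi_n)\psi\|_2\leq Cn^{-q/2}$. The interpolation inequality
\[
    \|f\|_2\leq\|f\|^{q/(q+2)}\|f\|_{q+2}^{2/(q+2)},
\]
applied to $f=(I-\Pi_n)\psi$, also gives $\rho_n\leq
C\delta(n)^{q/(q+2)}$. Lemma~\ref{rho} now yields the statement about
the zeros, and a).

For b) we compare the null vector of $P_n(z_n)$ with $R_n\psi$, where
$R_n$ is the orthogonal projection onto $\CL_n$ in the norm
$\|\cdot\|_2$. Auxiliary projections of this kind are familiar in
finite element analysis \cite{whe}. The main point is that $R_n\psi$
also has the optimal order in the weaker norm $\|\cdot\|_1$.

\begin{lemma}\label{ritz}
$\|\psi-R_n\psi\|_1\leq Cn^{-(q+1)/2}$.
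\end{lemma}

\begin{proof}
Let $\eta=\psi-R_n\psi$. The function $\Lambda R_n\psi$ is the $L^2$
projection of $\Lambda\psi$ onto $\Lambda\CL_n\subset\CL_{n+2}$. Let
$y$ be the $L^2$ projection of $\Lambda\psi$ onto
$\CL_{n+2}\ominus\Lambda\CL_n$. Then
\begin{equation}\label{split}
  \Lambda\eta=(I-\Pi_{n+2})\Lambda\psi+y
  =\Lambda(I-\Pi_{n+2})\psi+[\Lambda,\Pi_{n+2}]\psi+y .
\end{equation}
Since $\|\eta\|_1=\|\Lambda\eta\|_{-1}$, we estimate the three terms on
the right in the norm $\|\cdot\|_{-1}$. The first is
$O(n^{-(q+1)/2})$ by \eqref{coeff}.

The operator $\Lambda$ couples $\phi_j$ only to $\phi_j$ and
$\phi_{j\pm2}$, with entries $O(j)$. Hence the second term is a
combination of $\phi_{n+1},\ldots,\phi_{n+4}$ with coefficients
$O(nm_n)$. By Lemma~\ref{hermite}~a), it contributes $O(n^{3/4}m_n)$.

Finally, $\Lambda y\in\CL_{n+4}\ominus\CL_n$ and $\|\Lambda
y\|_{-2}=\|y\|$. By Lemma~\ref{hermite}~b),
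\[
   \|y\|^2=\langle\psi,\Lambda y\rangle\leq2m_n\|\Lambda y\|
   \leq Cn^{3/4}m_n\|y\| .
\]
So the third term of \eqref{split} is also $O(n^{3/4}m_n)$, and
$n^{3/4}m_n\leq Cn^{-(q+1)/2}$.
\end{proof}

We can now prove b). We may assume that $\rho_n>0$, so that $z=z_n$ is
not real and $\psi\notin\CL_n$. Let $P_n(z)u=0$ with $u\neq0$. By
\eqref{sector}, $u$ is not orthogonal to $\psi$. Normalize it by
$\langle u,\psi\rangle=\langle R_n\psi,\psi\rangle$, so that
$\|u\|\geq1/2$. Then $w=u-R_n\psi$ lies in $\CL_n\cap\psi^\perp$.

As before, let $\eta=\psi-R_n\psi$. Both $p_z(u,w)$ and $p_z(\psi,w)$
vanish, so $p_z(w,w)=p_z(\eta,w)$. By \eqref{sector},
\[
    |p_z(w,w)|\geq\tfrac7{16}\|(M-\lambda)w\|^2\geq c\|w\|_2^2 .
\]
Write $M-z=\Lambda+W$, where $W=V-1-z$. The definition of $R_n$ gives
$\langle\Lambda\eta,\Lambda w\rangle=0$. Since $W$ and $W'$ are
bounded,
\[
  |p_z(\eta,w)|=\big|\langle\Lambda\eta,\overline Ww\rangle+
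  \langle W\eta,(M-\overline z)w\rangle\big|\leq C\|\eta\|_1\|w\|_2 .
\]
Therefore $\|w\|_2\leq C\|\eta\|_1$, and $e=u-\psi=w-\eta$ satisfies
$\|e\|_1\leq C\|\eta\|_1$. The imaginary part of the equation
$p_z(u,u)=0$ shows that $\|u\|^2\Re z=\langle Mu,u\rangle$. Thus
\[
  \|u\|^2\,|\Re z-\lambda|=|\langle(M-\lambda)e,e\rangle|
  \leq C\|e\|_1^2\leq Cn^{-q-1}.
\]

It remains to prove c). For $w\in\CL_n$ define
\[
    \beta_n(w):=-(I-\Pi_n)w''\in\CL_{n+2}\ominus\CL_n ,
\]
so that
\begin{equation}\label{residual}
    Mw=M_nw+\beta_n(w)+(I-\Pi_n)Vw .
\end{equation}
We have $\|w\|_1^2\leq\langle M_nw,w\rangle+C\|w\|^2$ and
$\|Mw\|_{-1}\leq C\|w\|_1$. So \eqref{residual} and
Lemma~\ref{hermite}~b) give
\begin{equation}\label{beta}
   \|w\|_1+n^{-1/4}\|\beta_n(w)\|\leq C(\|w\|+\|M_nw\|).
\end{equation}
Take the inner product of \eqref{residual} with $\psi$. By
\eqref{coeff} and \eqref{beta},
\[
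  |\langle(M_n-\lambda)w,\psi\rangle|\leq
  Cn^{-q/2-1}(\|w\|+\|M_nw\|).
\]
If $d=\dist(\lambda,\spec M_n)>0$, choose
$w=(M_n-\lambda)^{-1}\Pi_n\psi$. We obtain $\|\Pi_n\psi\|^2\leq
Cn^{-q/2-1}(1+1/d)$, which implies c). \qed

\subsection{Proof of Theorem~\ref{info}}
We look for $V_\pm=S\pm D$. Let $\Gamma$ be the orthogonal projection
onto $\CF_n$. For $u,v\in\CL_n$,
\[
  \langle Mu,Mv\rangle=\int\big[u''\overline v''
  -V(u''\overline v+u\overline v'')+V^2u\overline v\big]\ud x .
\]
Now $V_+-V_-=2D$ and $V_+^2-V_-^2=4SD$. Hence the two potentials have
the same $M_n$ and $[M^2]_n$ as soon as
\begin{equation}\label{fool}
     \Gamma D=0\qquad\text{and}\qquad\Gamma(SD)=0 .
\end{equation}
For fixed $S$, these conditions are linear in $D$.

Let $k=\lceil32\sqrt n\,\rceil$ and put
\begin{gather*}
   S=V_0+a(\cos kx+\cos2kx),\qquad D_0=ae^{-x^2}(\cos kx-\cos2kx),\\
   D=D_0+g_1+g_2\cos kx,
\end{gather*}
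with unknown $g_1,g_2\in\CF_n$. Observe that $e^{-x^2}\in\CF_n$ and
\[
   SD_0=V_0D_0+\tfrac12a^2e^{-x^2}(\cos2kx-\cos4kx).
\]
By Lemma~\ref{osc}, both $\Gamma D_0$ and $\Gamma(SD_0)$ are
$O(k^{-\infty})$. The non-oscillating part of $S(g_1+g_2\cos kx)$ is
$V_0g_1+ag_2/2$. By the same lemma, \eqref{fool} becomes the following
system on $\CF_n\oplus\CF_n$:
\[
  \left[\begin{pmatrix}I&0\\ \Gamma V_0&\frac a2I\end{pmatrix}
  +O(k^{-\infty})\right]\begin{pmatrix}g_1\\g_2\end{pmatrix}
  =-\begin{pmatrix}\Gamma D_0\\ \Gamma(SD_0)\end{pmatrix}.
\]
The inverse of the triangular matrix has norm $O(k^q)$. So the system
has a unique solution, and $\|g_1\|+\|g_2\|=O(k^{-\infty})$. By
uniqueness the solution is real. By \eqref{bern} and Sobolev's
inequality, $\|D-D_0\|_{C^q}=O(k^{-\infty})$.

Up to an error $O(k^{-\infty})$ in $C^q_b$, we now have
\[
   V_\pm=V_0+a(1\pm e^{-x^2})\cos kx+a(1\mp e^{-x^2})\cos2kx .
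\]
These potentials belong to $\CB$ if $\varepsilon$ is small. An error in
the potential moves the eigenvalue by at most its uniform norm. Hence
Lemma~\ref{average}~c) gives
\[
  \lambda(V_-)-\lambda(V_+)=\frac{3a^2}{2k^2}
  \int e^{-x^2}\psi(V_0)^2\ud x+O(a^2k^{-3}).
\]
Since $a^2k^{-2}\asymp n^{-q-1}$, this is the first assertion. Any
$\Phi$ takes the same value for $V_+$ and $V_-$, which gives the
second. \qed

\medskip

The use of two indistinguishable inputs is standard in
information-based complexity. It is applied in \cite{pawo} to
Sturm--Liouville ground states computed from point values of the
potential. In our setting $[M^2]_n$ also sees $V^2$, and so it detects
the local mean square of a fast oscillation. The potentials $V_\pm$
have the same mean square, distributed differently between two
frequencies.

\subsection{Proof of Theorem~\ref{modulus}}
For the rest of the paper fix a non-zero $\chi\in C_c^\infty(-1,1)$
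with $\chi\geq0$. Let
\[
   X_0:=\{V\in V_0+C_c^\infty(-1,1):\|V-V_0\|_{C^q}<r\},
\]
and let $X\subset\CB$ be the closure of $X_0$ in $C^q_b$.

Take $V_1\in X_0$, write $\psi_1=\psi(V_1)$, and consider
\[
    V=V_1+a\chi\cos kx,\qquad k\geq32\sqrt n .
\]
For small $\varepsilon$ this potential lies in $X_0$, as close to $V_1$
as we wish. Let $v$ attain the infimum defining $\rho_n$ for $V$. Then
$\|v-\psi\|\leq\rho_n/\mu$. By Lemma~\ref{average}~b), $v\to\psi_1$ in
$L^2$ as $n\to\infty$.

Put $f=\chi\psi_1\cos kx$. The function $(M(V_1)-\lambda)f$ has the
form $k^2\sum_\pm h_\pm e^{\pm ikx}\phi_0$, where the $h_\pm$ are
supported in $[-1,1]$ and have uniformly bounded derivatives of each
order. By Lemma~\ref{osc},
\begin{align*}
  \langle(M-\lambda)v,f\rangle&=\langle v,(M(V_1)-\lambda)f\rangle
  +a\langle v,\chi^2\psi_1\cos^2kx\rangle\\
  &=\tfrac a2\big(\|\chi\psi_1\|^2+o(1)\big).
\end{align*}
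The zeros of $\psi_1$ are isolated, so $\chi\psi_1\neq0$. Therefore
\begin{equation}\label{rholow}
    \rho_n\geq ck^{-q},
\end{equation}
where $c$ now depends on $V_1$ as well. The choice $V_1=V_0$,
$k=32\sqrt n$ and Lemma~\ref{rho} prove a).

For b), let $q\geq2$ and $\alpha>q/(q+2)$. Take $k=n^A$, where $A\geq1$
is so large that $\alpha(q+2-2/A)>q$. Since $\psi_1$ is a Schwartz
function, the value of $\delta(n)$ for $V_1$ is
$O(n^{-\infty})=O(k^{-\infty})$. On passing from $V_1$ to $V$,
Lemma~\ref{osc} shows that $M_n$ changes by $O(k^{-\infty})$ and
$[M^2]_n$ by $O(a^2)$. By Lemma~\ref{average}, $\psi$ and $\lambda$
change by $O(ak^{-2})$. Both matrices have norm $O(n^2)$. Hence, for
the potential $V$,
\[
    \delta(n)\leq C(n^2ak^{-2}+a^2)\leq Ck^{-q-2+2/A},
\]
where the last step uses $q\geq2$. By \eqref{rholow},
$\rho_n/\delta(n)^\alpha\to\infty$ along this family of potentials.

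It follows that, for each integer $N\geq n_0$, the set
\[
   \{V\in X:\rho_n>N\delta(n)^\alpha\ \text{for some}\ n\geq N\}
\]
is dense in $X$. It is also open. Indeed, for fixed $n$, $\delta(n)$ is
continuous in $V$. So is $\rho_n$, which is the minimum of
$\|(M-\lambda)v\|/|\langle v,\psi\rangle|$ over the unit sphere of
$\CL_n$. By Baire's theorem some $V$ lies in all these sets, for all
$N$ and all rational $\alpha>q/(q+2)$. Lemma~\ref{rho} shows that this
$V$ satisfies b). \qed

\section{The linear method in a gap}

We now prove Theorem~\ref{galerkin}. The plan is to bring a spurious
eigenvalue close to $\lambda$, and then to couple its eigenvector to
$\psi$ by a small oscillating potential. The two Galerkin eigenvalues
repel each other, and neither stays near $\lambda$. That a nearby
spurious Ritz value can spoil a Ritz pair is well known for matrices,
see \cite{jist}. For finite elements, the spurious modes of perturbed
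periodic operators are described in \cite{cem}.

Throughout this section
\[
   \kappa:=n^{-q/2-1},\qquad k:=\sqrt{2n},\qquad
   U:=a\chi\cos(kx+\vartheta),
\]
so that $ak^{-2}\asymp\kappa$. Fix $\varepsilon$ so that
$\|U\|_{C^q}\leq r/4$, and fix $t_0>0$ so that $\|t_0\chi\|_{C^q}\leq
r/2$. Until the last subsection, $M$, $\lambda$ and $\psi$ refer to
\[
    V_t:=V_0+t\chi,\qquad 0\leq t\leq t_0,
\]
and all estimates are uniform in $t$. There is $c_0>0$ such that
\[
  \nu:=\frac{\mathrm d}{\mathrm dt}\lambda(V_t)
  =\int\chi\psi^2\ud x\geq c_0 .
\]

\subsection{The spurious eigenvectors}
We first show that the last term of \eqref{residual} is small.

\begin{lemma}\label{leak}
$\|(I-\Pi_n)V_tw\|\leq Cn^{-1/12}\|w\|_1$ for all $w\in\CL_n$.
\end{lemma}

\begin{proof}
Let $m=\lceil n^{1/3}\rceil$. By Lemma~\ref{hermite}~a),
\[
  \|(\Pi_{n+m}-\Pi_n)V_tw\|\leq Cm^{1/2}n^{-1/4}\|V_tw\|_1
  \leq Cn^{-1/12}\|w\|_1 .
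\]
For the remaining part we use the Fourier solution of Sylvester's
equation from \cite{bdm}. A smooth function equal to $1/\tau$ for
$|\tau|\geq1$ belongs to $W^{2,2}(\R)$. It therefore has the form
$\int\varphi(s)e^{is\tau}\ud s$, where $\int(1+|s|)|\varphi(s)|\ud
s<\infty$. Comparison of Hermite coefficients shows that
\[
  (I-\Pi_{n+m})V_tw=\frac1m\int\varphi(s)\,e^{isH/m}(I-\Pi_{n+m})
  [H,V_t]\,e^{-isH/m}w\ud s .
\]
Here $[H,V_t]=-2V_t'\partial_x-V_t''$. Moreover,
\[
  e^{i\tau H}(-i\partial_x)e^{-i\tau H}
  =\cos(2\tau)(-i\partial_x)-\sin(2\tau)\,x .
\]
By \eqref{bern}, $\|e^{-i\tau H}w\|_1\leq C(1+|\tau|\sqrt n)\|w\|_1$.
Hence
\[
  \|(I-\Pi_{n+m})V_tw\|\leq Cm^{-1}(1+\sqrt n/m)\|w\|_1
  \leq Cn^{-1/6}\|w\|_1 . \qedhere
\]
\end{proof}

Put $\tilde\psi=\Pi_n\psi/\|\Pi_n\psi\|$ and
$\CL_n'=\CL_n\cap\psi^\perp$, so that
$\CL_n=\C\tilde\psi\oplus\CL'_n$. Let $M_n'$ be the compression of $M$
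to $\CL_n'$. Since $\|\tilde\psi-\psi\|_2=O(n^{-\infty})$,
\begin{equation}\label{decouple}
    M_n=\lambda\oplus M_n'+O(n^{-\infty}).
\end{equation}
Let $\CS$ be the spectral subspace of $M_n'$ for
$[\lambda-\mu/2,\lambda+\mu/2]$.

\begin{lemma}\label{spurious}
For large $n$ we have $\dim\CS\leq2$, and every unit vector $w\in\CS$
satisfies
\[
   \|w\|_1\leq C,\qquad\|w\|_{L^2(-1,1)}\leq Cn^{-1},\qquad
   |\langle w,U\psi\rangle|\leq C\kappa .
\]
If $u\in\CS$ is a real unit eigenvector of $M_n'$, then the phase
$\vartheta$ can be chosen so that $|\langle u,U\psi\rangle|\geq
c\kappa$.
\end{lemma}

\begin{proof}
By \eqref{beta}, $\|w\|_1\leq C$ and $\|\beta_n(w)\|\leq Cn^{1/4}$.
Since $w\perp\psi$, we have $w=G_\theta(M-\theta)w$ for
$|\theta-\lambda|\leq\mu/2$. Thus \eqref{residual} and \eqref{decouple}
give
\begin{equation}\label{repr}
  w=G_\theta\big[(M_n'-\theta)w+\beta_n(w)+(I-\Pi_n)V_tw\big]
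  +O(n^{-\infty}).
\end{equation}
Take $\theta=\lambda$ and use $\|G_\lambda\|\leq1/\mu$,
\eqref{reduced} and Lemma~\ref{leak}. We get
\[
    1\leq\tfrac12+C\|\beta_n(w)\|_{-1}+o(1).
\]
By Lemma~\ref{hermite}~a), it follows that $\|\beta_n(w)\|\asymp
n^{1/4}$. In particular $\beta_n$ is injective on $\CS$, so
$\dim\CS\leq2$.

It is now enough to treat a real unit eigenvector $u\in\CS$. With
$\theta$ equal to its eigenvalue, \eqref{repr} yields
\begin{equation}\label{test}
  \langle u,f\rangle=\langle\beta_n(u)+(I-\Pi_n)V_tu,\,G_\theta f\rangle
  +O(n^{-\infty})\|f\| .
\end{equation}
Let $f$ be a unit vector supported in $[-1,1]$. By \eqref{weightG} and
Lemma~\ref{hermite}~c) with $p=2$, the right side of \eqref{test} is
$O(n^{1/4}n^{-5/4}+n^{-1})$. This proves the bound in $L^2(-1,1)$.

Next take $f=U\psi$. Lemma~\ref{average}~a) and Lemma~\ref{leak} give
\[
  \langle u,U\psi\rangle=k^{-2}\langle\beta_n(u),U\psi\rangle
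  +O(n^{-1/12}ak^{-2}+n^{1/4}ak^{-3}).
\]
By \eqref{szego}, $\beta_n(u)=B\cos(kx+\vartheta_u)+o(1)$ uniformly on
$[-1,1]$, for some phase $\vartheta_u$ and some $B\asymp1$. Therefore
\[
  \langle u,U\psi\rangle=\frac a{2k^2}
  \big[B\nu\cos(\vartheta-\vartheta_u)+o(1)\big],
\]
which gives the two remaining claims.
\end{proof}

\begin{lemma}\label{crossing}
Assume that $\lambda_0>\inf\spec_\ess M(V_0)$. For infinitely many $n$
there is $t\in[0,t_0]$ such that $M_n'$ has an eigenvalue
$\lambda+\kappa+O(n^{-\infty})$.
\end{lemma}

\begin{proof}
Put $\ell=\min\{\mu/4,c_0t_0/2\}$. First let $t=0$, and denote the
eigenvalues of $M_n$ by $\theta_0(n)\leq\ldots\leq\theta_n(n)$. The
union of the $\CL_n$ is dense in $W^{1,2}(\R)$. By the min-max
principle, $\theta_j(n)$ decreases as $n\to\infty$ to a limit which is
at most $\inf\spec_\ess M<\lambda_0$. On the other hand,
$\theta_j(j)\geq\langle M\phi_j,\phi_j\rangle\to\infty$. So for each
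large $j$ there is $n\geq j$ with
\[
    \theta_j(n+1)\leq\lambda_0+\ell/2<\theta_j(n).
\]

Let $w$ be a unit vector in the span of the lowest $j+1$ eigenvectors
of $M_{n+1}$. Then $\|M_{n+1}w\|\leq C$. The coefficient of
$\phi_{n+3}$ in $\beta_{n+1}(w)$ is
$-\frac12\sqrt{(n+2)(n+3)}\,\langle w,\phi_{n+1}\rangle$. Thus
\eqref{beta} gives
\[
  \|w\|_1\leq C,\qquad|\langle w,\phi_{n+1}\rangle|\leq Cn^{-3/4},
  \qquad\|w-\Pi_nw\|_1\leq Cn^{-1/4}.
\]
Using the image of this span under $\Pi_n$ in the min-max principle, we
find $\theta_j(n)\leq\theta_j(n+1)+Cn^{-1/4}$. Hence, for infinitely
many $n$, the matrix $M_n$ has an eigenvalue in
$(\lambda_0+\ell/2,\lambda_0+\ell)$.

Continue this eigenvalue analytically in $t$. Call the branch
$\theta(t)$ and its unit eigenvector $w(t)$, so that
$\theta'=\langle\chi w,w\rangle$. As long as
$\kappa\leq\theta(t)-\lambda(V_t)\leq\mu/4$, \eqref{decouple} shows
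that $w(t)$ is within $O(n^{-\infty})$ of $\CS$. Then
$\theta'=O(n^{-2})$ by Lemma~\ref{spurious}. So
$\theta(t)-\lambda(V_t)$ decreases at a rate of at least $c_0/2$ until
it equals $\kappa$, and this happens for some $t\leq t_0$. A final use
of \eqref{decouple} gives the eigenvalue of $M_n'$.
\end{proof}

\subsection{Proof of Theorem~\ref{galerkin}}
Fix $n$ and $t$ as in Lemma~\ref{crossing}. The symbols $\lambda$,
$\psi$, $\nu$, $M_n'$ and $\CS$ still refer to $V_t$. The matrix
\[
    \Delta:=\kappa^{-1}(M_n'-\lambda)|\CS
\]
has an eigenvalue $d=1+o(1)$, with a real unit eigenvector $u$, and it
has at most one other eigenvalue. So we can choose $\sigma=d-1$ or
$\sigma=d+1$ in such a way that
\begin{equation}\label{definite}
   \Delta-\sigma\geq I\qquad\text{or}\qquad\Delta-\sigma\leq-I .
\end{equation}
Choose $\vartheta$ for $u$ as in Lemma~\ref{spurious}, and put
\[
    V:=V_t+W,\qquad W:=U+\sigma\kappa\chi/\nu .
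\]
Then $V\in X_0$ for large $n$. The second term of $W$ moves the
eigenvalue by $\sigma\kappa+O(\kappa^2)$. By Lemma~\ref{average}~c),
adding $U$ moves it by a further $O(a^2k^{-2})=o(\kappa)$. Hence
\[
    \lambda(V)=\lambda+\sigma\kappa+o(\kappa).
\]

Let $K$ be the compression of $M(V)-\lambda(V)$ to $\CL_n$. We must
show that $\|K^{-1}\|\leq C/\kappa$. Write $K=(K_{jl})_{j,l=1,2}$ with
respect to $\CT:=\C\tilde\psi\oplus\CS$ and $\CL_n\ominus\CT$.

Since $\|W\|_\infty\to0$, the eigenvalues of $K_{22}$ have modulus at
least $\mu/4$. Also $\langle(K_{22}+C)g,g\rangle\geq\|g\|_1^2$ for
$g\in\CL_n\ominus\CT$. These two facts give
$\langle|K_{22}|g,g\rangle\geq c\|g\|_1^2$. For a unit vector
$w\in\CT$, \eqref{decouple} and one integration by parts in the term
containing $U$ give
\[
  |\langle K_{21}w,g\rangle|\leq|\langle Ww,g\rangle|
  +O(n^{-\infty})\|g\|\leq Cak^{-1}\|g\|_1 .
\]
Thus $\big\||K_{22}|^{-1/2}K_{21}\big\|\leq Cak^{-1}$, and
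\[
    K_{12}K_{22}^{-1}K_{21}=O(a^2k^{-2})=o(\kappa).
\]

We turn to $K_{11}$. We have $\langle
W\psi,\psi\rangle=\sigma\kappa+O(n^{-\infty})$. For unit vectors
$w,w'\in\CS$, Lemma~\ref{spurious} gives
\[
  \langle Ww,w'\rangle=O(an^{-2})=o(\kappa),\qquad
  \langle W\psi,w\rangle=\langle U\psi,w\rangle+o(\kappa).
\]
The Schur complement is therefore
\[
  K_{11}-K_{12}K_{22}^{-1}K_{21}=\kappa\,(F+o(1)),\qquad
  F=\begin{pmatrix}0&b^*\\ b&\Delta-\sigma\end{pmatrix},
\]
where $b$ is the projection of $\kappa^{-1}U\psi$ onto $\CS$. By
Lemma~\ref{spurious}, $\|b\|\leq C$ and $|\langle b,u\rangle|\geq c$.
Since $(\Delta-\sigma)u=\pm u$, \eqref{definite} gives
\[
   \|(\Delta-\sigma)^{-1}\|\leq1,\qquad
   |b^*(\Delta-\sigma)^{-1}b|\geq|\langle b,u\rangle|^2\geq c^2 .
\]
The block inversion formula now yields $\|F^{-1}\|\leq C$. Applied once
more, it yields $\|K^{-1}\|\leq C/\kappa$. This proves the first
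assertion of the theorem.

By Weyl's theorem, all potentials in $X_0$ give the same essential
spectrum. So the first assertion applies with any element of $X_0$ as
the centre of the ball, and with an arbitrarily small radius. For
$s>q/2+1$ and $N\geq1$, the open set
\[
   \{V\in X:\dist(\lambda(V),\spec M_n)>Nn^{-s}\ \text{for some}\
   n\geq N\}
\]
is therefore dense in $X$. Baire's theorem, applied with integer $N$
and rational $s$, gives the second assertion. \qed

\medskip

Two questions are left open. Our proofs of Lemmas~\ref{ritz} and
\ref{spurious} use the bounded dimension of $\CL_{n+4}\ominus\CL_n$, so
they do not cover operators on $\R^d$ with $d\geq2$. Also, the proof of
Theorem~\ref{info} relies on the linearity of \eqref{fool} in $D$. We
do not know whether the truncations of finitely many higher powers of
$M$, for smooth $V\in\CB$, would allow a worst-case order better than
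$n^{-q-1}$.

\end{document}
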